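# Identification of a renewal process from its empty sampling intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary renewal process is sampled with a fixed step Δ, and one records only whether each sampling interval contains a jump. We ask whether the interarrival density can be recovered when several jumps may share an interval. In general it cannot: every nonzero Δ-periodic hazard rate produces the same law of observations as a Poisson process. Under tail conditions, however, the whole density is identified, including its part below the sampling step. For every Δ, a density with finite mean and no exponential moment is identified among all densities with finite mean. Identifiability also holds within the union of three light-tailed nonparametric classes. They cover smooth tails such as gamma tails of non-integer shape, hazard rates growing at least like a power, and densities of bounded variation whose support ends with a jump at a point M > Δ. In the last case the threshold M > Δ is exact. A minimum distance estimator is uniformly consistent on compact subsets of these classes.

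## 1. Introduction

### 1.1. Model and observations

Let $R$ be a renewal process whose interarrival times have density $\tau$ on $(0,\infty)$, and write $\bar F(x)=\int_x^\infty\tau$. Two assumptions are in force throughout.

**(A1)** The mean $\mu=\int_0^\infty x\tau(x)\,dx$ is finite.

**(A2)** The process is stationary: its first jump after time 0 has density $\bar F/\mu$.

The word *density* always refers to a probability density satisfying (A1). When convenient, we extend $R$ to a stationary process on the whole line.

Fix $\Delta>0$ and call $(k\Delta,(k+1)\Delta]$ the $k$-th *cell*. We observe which cells are occupied:
$$X_k=\mathbb 1\{R_{(k+1)\Delta}\neq R_{k\Delta}\},\qquad 0\le k<\lfloor T/\Delta\rfloor. \tag{1}$$
Such data come from detectors that report at most one event per frame, from binarized spike trains, and from partial interval recording in behavioural studies (Pustejovsky & Swan (2015)). Up to end effects, they are equivalent to the durations $\widehat D_i^\Delta$ between successive occupied cells.

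Let $P_\tau$ be the law of $(X_k)_{k\ge0}$. Our question is whether $P_\tau$ determines $\tau$.

### 1.2. The discrete observation scheme in earlier work

Inference from exactly observed jump times, in one or several windows, is studied by Vardi (1982), Gill & Keiding (2010) and van Lieshout (2016). Guédon & Cocozza-Thivent (2003) propose likelihood methods for count data. Duval (2013) treats sampled renewal reward processes with a parametric interarrival law.

The closest work is Comte & Duval (2018). Both of their discrete time estimators are built on the durations $\widehat D_i^\Delta$. The first requires $\Delta$ to vanish quickly. The second requires a dead zone: $\tau$ must vanish on an interval $[0,\eta]$ with $\eta>\Delta$, so that no cell contains two jumps. They leave open the case of a fixed step without dead zone, where the transformation to be inverted depends on the unknown restriction of $\tau$ to $[0,\Delta]$. We know of no nonparametric identification result for that case.

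The durations form a hidden Markov process, whose hidden state is the position of a jump inside its cell. This state is continuous and the observations are discrete. The identification theorems for finitely many hidden states (Gassiat et al. (2016)) or for independent additive noise (Gassiat et al. (2020)) therefore do not apply.

### 1.3. Main results and organization of the paper

We first describe two obstructions. The law of a single duration never determines $\tau$. Even the full law $P_\tau$ fails to identify a Poisson process, so smoothness of $\tau$ cannot replace the dead zone.

The main result is that conditions on the right tail can replace it. Under heavy tails, $\tau$ is identified among all densities, with no regularity assumption and for every $\Delta$ (Theorem 1). Theorem 2 gives identifiability within a larger model, which adds three light-tailed classes. In all four cases the model is nonparametric on $[0,\Delta]$, although no interarrival time shorter than $\Delta$ is ever measured.

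The proofs borrow two classical ideas. One is the description of a hidden Markov law by operator products, with the uniqueness of minimal linear realizations (Blackwell & Koopmans (1957), Heller (1965), Ito et al. (1992)). The other is that truncated convolution operators commute with integration up to finite rank (Kailath et al. (1979), Sakhnovich (1980)). The new step is to recover these finite rank terms from $P_\tau$. For this we use either long runs of empty cells or remote poles of the Laplace transform of the renewal measure.

Section 2 gives the operator description and the obstructions. Section 3 states the identification theorems and defines the estimator. Section 4 lists what remains open, and Section 5 contains the proofs.

## 2. Statistical context

### 2.1. Block operators

In this subsection, and in the proofs of the theorems, we rescale time so that $\Delta=1$. We write $\hat f(s)=\int e^{-sx}f(x)\,dx$, $e_s(x)=e^{sx}$ and
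$$\Phi(s)=(1-\hat\tau(s))/\mu .$$

Elements of $L^2=L^2((0,1);\mathbb C)$, including the constant function $1$, are extended by zero. We use the nondegenerate symmetric *bilinear* form
$$\langle f,h\rangle=\int_0^1f(1-x)h(x)\,dx .$$
The *blocks* of a locally finite signed measure $\nu$ on $[0,\infty)$ are the bounded operators on $L^2$ given by $(\nu_kf)(x)=(\nu*f)(k+x)$, $k\ge0$. They are symmetric, because
$$\langle f,\nu_kh\rangle=(\nu*f*h)(k+1). \tag{2}$$

Let $C_k$ be the blocks of $(\delta_0-\tau)/\mu$, and let $U_k$ be those of its convolution inverse $\mu\sum_{n\ge0}\tau^{*n}$. For $|\zeta|<1$, the operators $C(\zeta)=\sum_k\zeta^kC_k$ and $U(\zeta)=\sum_k\zeta^kU_k$ are inverse to each other. In particular $U_0=C_0^{-1}$.

If $\zeta=e^{-s}$ and $s_j=s+2\pi ij$, then $(e_{s_j})_{j\in\mathbb Z}$ is a Riesz basis of $L^2$, and a direct computation gives
$$h=\sum_j\hat h(s_j)e_{s_j},\qquad C(\zeta)e_{s_j}=\Phi(s_j)e_{s_j}. \tag{3}$$

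**Lemma 1.** *Let $k_1,\dots,k_n\ge1$. The probability that the cells $0,k_1,k_1+k_2,\dots,k_1+\dots+k_n$ are occupied and all intermediate cells are empty equals*
$$(-1)^n\langle1,C_{k_n}U_0C_{k_{n-1}}\cdots U_0C_{k_1}1\rangle. \tag{4}$$
*Moreover, $P_\tau$ determines all the numbers*
$$\langle1,C_{k_n}U_{l_{n-1}}C_{k_{n-1}}\cdots U_{l_1}C_{k_1}1\rangle,\qquad n\ge1,\quad k_i,l_i\ge0. \tag{5}$$

### 2.2. Two obstructions

**Proposition 1.** *Given $X_0=1$, the duration $\widehat D^\Delta$ until the next occupied cell satisfies*
$$\mathbb P(\widehat D^\Delta=k\Delta\mid X_0=1)=\frac{\int(1-|x/\Delta-k|)_+\,\tau(x)\,dx}{\int\min(x/\Delta,1)\,\tau(x)\,dx},\qquad k\ge1. \tag{6}$$
*Every density shares this law with infinitely many others.*

Formulas (11) and (19) of Comte & Duval (2018) describe a duration by a Lebesgue density. Since durations lie in $\Delta\mathbb N$, those formulas cannot be exact. Under a dead zone, (6) equals $\Delta$ times their density at $k\Delta$. At a fixed step, any information on $\tau$ beyond (6) lies in the dependence between durations.

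This dependence can be absent.

**Proposition 2.** *Suppose that $\bar F(x+\Delta)=q\bar F(x)$ for all $x\ge0$, with $0\le q<1$. Then the $X_k$ are independent and $\mathbb P(X_k=0)=q$.*

This is the almost lack of memory property of Chukova & Dimitrov (1992). For $q>0$ it says that the hazard rate is $\Delta$-periodic. For $q=0$ it says that $\tau$ is supported by $[0,\Delta]$.

**Corollary 1.** *For every integer $p\ge1$ there are $B,c>0$ such that, for all $\Delta\le1$, all $T$ and every estimator $\tau^\star$ based on (1),*
$$\sup_{\|\tau\|_{H^p(0,\infty)}\le B}\mathbb E_\tau\|\tau^\star-\tau\|_2^2\ge c\,\Delta^{2p}.$$

## 3. Identification at a fixed step

### 3.1. Heavy tails

Consider the following condition.

**(T1)** $\int_0^\infty e^{\varepsilon x}\tau(x)\,dx=\infty$ for every $\varepsilon>0$.

**Theorem 1.** *Let $\Delta>0$ and let $\tau$ satisfy (T1). If $\tilde\tau$ is any density with $P_{\tilde\tau}=P_\tau$, then $\tilde\tau=\tau$ a.e.*

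This covers Pareto and lognormal tails, and Weibull tails of shape smaller than one. It also shows that identifiability is generic for the norm $\|\tau\|_*=\int(1+x)|\tau(x)|\,dx$. Indeed, each set $\{\int e^{x/n}\tau\le n\}$ is closed and nowhere dense in the space of densities.

### 3.2. Light tails

An *exponential polynomial* is a finite linear combination of functions $x^me^{sx}$, with $m\in\mathbb N$ and $s\in\mathbb C$. We consider three further conditions.

**(T2)** For some $\lambda>0$, the function $L(x)=e^{\lambda x}\tau(x)$ is $C^\infty$ for large $x$. For every $m\ge0$, $L^{(m)}$ is eventually nonzero and $L^{(m+1)}/L^{(m)}\to0$ at infinity.

**(T3)** $\bar F>0$ everywhere, and for some $\varepsilon>0$ one has $\tau(x)/\bar F(x)\ge x^\varepsilon$ for large $x$.

**(T4)** There are an integer $\beta\ge1$ and a point $M>\beta\Delta$ with the following two properties. On $(M,\infty)$, $\tau$ is an exponential polynomial, possibly zero. On $(0,\infty)$, the $\beta$-th distributional derivative of $\tau$ is a finite measure with an atom at $M$.

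Condition (T2) covers inverse Gaussian tails and gamma tails of non-integer shape. Condition (T3) covers Gaussian and Gompertz tails, and Weibull tails of shape larger than one. Neither restricts $\tau$ on bounded sets. Condition (T4) with $\beta=1$ covers histograms and piecewise constant hazard rates whose last jump lies beyond $\Delta$.

Let $\mathcal P_\Delta$ be the set of densities that satisfy one of (T1)–(T4). Neither the condition nor its parameters are assumed known.

**Theorem 2.** *For every $\Delta>0$, the map $\tau\mapsto P_\tau$ is injective on $\mathcal P_\Delta$.*

Together with the case $q=0$ of Proposition 2, this gives an exact threshold.

**Corollary 2.** *Let $\mathcal B_M$ be the set of densities of bounded variation that vanish on $(M,\infty)$ and satisfy $\tau(M-)>0$. On $\mathcal B_M$, the map $\tau\mapsto P_\tau$ is injective if $\Delta<M$ and constant if $\Delta\ge M$.*

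### 3.3. A consistent estimator

Put $n=\lfloor T/\Delta\rfloor$. For a finite binary word $w$, let $P_n(w)$ be its relative frequency in $X_0,\dots,X_{n-1}$, with $P_n(w)=0$ if $|w|>n$. Define
$$d(P,P')=\sum_w4^{-|w|}|P(w)-P'(w)| .$$
Let $\mathcal K\subset\mathcal P_\Delta$ be compact for $\|\cdot\|_*$, and fix a dense sequence in $\mathcal K$. Let $\tau_T^\star$ be the first element of that sequence for which $d(P_\tau,P_n)$ is within $1/n$ of its infimum over $\mathcal K$.

**Theorem 3.** *For fixed $\Delta$, $\sup_{\tau\in\mathcal K}\mathbb E_\tau\|\tau_T^\star-\tau\|_*\to0$ as $T\to\infty$. If $\mathcal K$ is bounded in $L^\infty$, the mean integrated squared error also tends to zero uniformly on $\mathcal K$.*

For example, $\mathcal K$ may consist of all densities with total variation at most $B$ and
$$B^{-1}(1+x)^{-p}\le\bar F(x)\le B(1+x)^{-p'},\qquad 1<p'\le p .$$
It may also consist of all densities on $[0,M]$, $M>\Delta$, that have total variation at most $B$ and are at least $1/B$ on a fixed left neighbourhood of $M$.

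## 4. Concluding remarks

Theorems 1 and 2 remove the dead zone for large nonparametric models, and Proposition 2 shows that some restriction must remain. They do not amount to a complete classification. Under (T2)–(T4), uniqueness is proved within $\mathcal P_\Delta$ only. That model omits irregular light tails, finite Erlang mixtures, and exponential laws shifted by at most $\Delta$. We do not know whether the laws of Proposition 2 are the only densities that $P_\tau$ fails to identify.

Theorem 3 gives no rate of convergence. The proofs use rare events and remote poles, so we expect recovery below the sampling step to be slow.

## 5. Main proofs

### 5.1. Proofs for Section 2

*Proof of Lemma 1.* Consider chains of consecutive jumps of the following kind. The chain starts in cell 0, and its next jump is in cell $k_1$. It makes any number of further jumps inside that cell, then moves in one step to cell $k_1+k_2$, and so on. It stops on entering the last cell.

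There is exactly one such chain on the event considered, and none otherwise. The probability is therefore the expected number of chains. By Campbell's formula, the starting point contributes $dx/\mu$, a step across $k\ge1$ cells contributes $-\mu C_k$, and a stay in a cell contributes $U_0/\mu$. This gives (4).

Put $N_k=U_0C_k$, so that $N_0=I$. Since $U(\zeta)C_0=(\sum_k\zeta^kN_k)^{-1}$, each $U_lC_k$ is a polynomial in $N_1,N_2,\dots$ with universal coefficients. Hence (5) is a universal linear combination of numbers $\langle1,C_0N_{j_m}\cdots N_{j_1}1\rangle$ with $j_i\ge1$. For $m\ge1$ these are given by (4). For $m=0$ we get $\mu^{-1}\int_0^1\bar F=\mathbb P(X_0=1)$. ∎

*Proof of Proposition 1.* Formula (6) is (4) with $n=1$, divided by $\mathbb P(X_0=1)$. Choose a set of positive measure inside one cell on which $\tau$ is bounded away from zero. Add to $\tau$ any sufficiently small bounded function supported there, with zero integral and zero first moment. The weights in (6) are affine on the cell, so (6) is unchanged. ∎

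*Proof of Proposition 2.* Condition on the process up to time $k\Delta$, and let $a$ be the time elapsed since the last jump. Cell $k$ is then empty with probability $\bar F(a+\Delta)/\bar F(a)=q$. ∎

*Proof of Corollary 1.* Let $\tau_0$ and $\tau_1$ have hazard rates $1$ and $1+\frac12\Delta^p\cos(2\pi x/\Delta)$. Their $H^p$ norms are bounded uniformly in $\Delta\le1$. By Proposition 2, $P_{\tau_0}=P_{\tau_1}$.

On one sixth of each period, $\cos(2\pi x/\Delta)\ge\frac12$ and $\sin(2\pi x/\Delta)\le0$. There $\tau_1/\tau_0\ge1+\Delta^p/4$, so $\|\tau_1-\tau_0\|_2^2\ge4c\Delta^{2p}$ for some $c>0$. One of the two risks is at least a quarter of this. ∎

### 5.2. Proof of Theorem 1

From now on $\Delta=1$ and $P_\tau=P_{\tilde\tau}$. A tilde marks the objects attached to $\tilde\tau$.

**Comparing the two models.** On $L^2\oplus L^2$, put $\mathbf C_k=C_k\oplus\tilde C_k$, $\mathbf U_l=U_l\oplus\tilde U_l$ and $\mathbf 1=(1,1)$. Let $\mathcal G$ be the closed span of the vectors
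$$\mathbf U_{l_n}\mathbf C_{k_n}\cdots\mathbf U_{l_1}\mathbf C_{k_1}\mathbf 1,\qquad n\ge0,$$
and let $\mathcal H$ be the closed span of the spaces $\mathbf C_k\mathcal G$. Then $\mathbf C_k\mathcal G\subset\mathcal H$ and $\mathbf U_l\mathcal H\subset\mathcal G$. By Lemma 1 and the symmetry of the blocks,
$$\langle f,h\rangle=\langle\tilde f,\tilde h\rangle\qquad\text{for }(f,\tilde f)\in\mathcal G,\ (h,\tilde h)\in\mathcal H. \tag{7}$$

**Lemma 2.** *If $\mathcal G$ contains $(f,f)$ for every $f\in L^2$, then $\tau=\tilde\tau$.*

*Proof.* By (7), $\langle f,C_kh\rangle=\langle f,\tilde C_kh\rangle$ for all $f,h,k$. Hence $(\delta_0-\tau)/\mu=(\delta_0-\tilde\tau)/\tilde\mu$. The atoms give $\mu=\tilde\mu$, and then $\tau=\tilde\tau$. ∎

We shall also use
$$h_n:=\sum_{k\le n}C_k1=\bar F(n+\cdot)/\mu,\qquad b_n:=\langle1,h_n\rangle=\tilde b_n. \tag{8}$$

**Step 1: $\mathbf 1\in\mathcal H$.** Under (T1), the positive nonincreasing sequence $(b_n)$ does not decay geometrically. Thus $b_{n+1}/b_{n-1}\to1$ along a subsequence. By monotonicity, both $h_n$ and $\tilde h_n$ take values in $[b_{n+1},b_{n-1}]$. Along the subsequence, the vectors $(h_n,\tilde h_n)/b_n\in\mathcal H$ converge to $\mathbf 1$.

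Define $Ef=(\int_0^1f)\,1$ and $Jf(x)=\int_0^xf$, and let $\mathbf E$ and $\mathbf J$ act componentwise. Since $\mathbf 1\in\mathcal G\cap\mathcal H$, (7) shows that the two components of any element of $\mathcal G$ or $\mathcal H$ have the same integral. So $\mathbf E$ maps both spaces into $\mathbb C\mathbf 1\subset\mathcal G\cap\mathcal H$.

**Step 2: $\mathbf J\mathbf 1\in\mathcal G$.** For $0<s\le1$, (3) gives
$$U(e^{-s})1=(1-e^{-s})\sum_j\frac{e_{s_j}}{s_j\Phi(s_j)}.$$
Because $\tau$ is a density, $|\Phi(s_j)|$ is bounded away from zero, uniformly in $j\ne0$ and $s\in[0,1]$. The terms with $j\neq0$ therefore contribute $O(s)$ in $L^2$.

Since $\Phi(s)\sim s$, it follows that $(I-E)U(e^{-s})1\to x-\frac12$ as $s\to0$. The same holds for $\tilde\tau$. By Step 1, $(I-\mathbf E)\mathbf U(e^{-s})\mathbf 1\in\mathcal G$. Hence $(x,x)\in\mathcal G$.

**Step 3: $\mathbf J\mathcal G\subset\mathcal G$.** For $\zeta=e^{-s}$, the operator $J+\frac{\zeta}{1-\zeta}E$ maps $e_{s_j}$ to $e_{s_j}/s_j$. By (3) it commutes with $C(\zeta)$ and $U(\zeta)$. Comparing powers of $\zeta$ gives
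$$[J,C_k]=-\sum_{i<k}[E,C_i],\qquad[J,U_l]=-\sum_{i<l}[E,U_i]. \tag{9}$$
By Step 1, $[\mathbf J,\mathbf C_k]\mathcal G\subset\mathcal H$ and $[\mathbf J,\mathbf U_l]\mathcal H\subset\mathcal G$.

Consequently, if $w$ and $\mathbf Jw$ lie in $\mathcal G$, then $\mathbf J\mathbf C_kw\in\mathcal H$ and $\mathbf J\mathbf U_l\mathbf C_kw\in\mathcal G$. Starting from Step 2, induction gives $\mathbf J\mathcal G\subset\mathcal G$.

Thus $(x^m,x^m)\in\mathcal G$ for every $m$. Polynomials are dense in $L^2$, and Lemma 2 concludes. ∎

### 5.3. Proof of Theorem 2

By Theorem 1, we may assume that each of the two densities satisfies one of (T2)–(T4).

#### 5.3.1. Separation of the classes, and the case (T2)

Assume (T2) for $\tau$. Let $\psi\ne0$ be integrable with compact support, and let $m$ be the order of vanishing of $\hat\psi$ at $-\lambda$. Each derivative of $L$ satisfies $L^{(j)}(t-x)\sim L^{(j)}(t)$ as $t\to\infty$, uniformly for bounded $x$. Taylor's formula then yields
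$$(\tau*\psi)(t)\sim\frac{\hat\psi^{(m)}(-\lambda)}{m!}\,e^{-\lambda t}L^{(m)}(t). \tag{10}$$

For $f\in L^2$ and a polynomial $p(\zeta)=\sum_ip_i\zeta^i$, (2) gives, for large $n$,
$$\langle f,C_n1\rangle-\sum_ip_i\langle1,C_{n-i}1\rangle=-\frac{(\tau*\psi)(n+1)}{\mu},\qquad\hat\psi(s)=\hat1(s)\big(\hat f(s)-p(e^{-s})\hat1(s)\big). \tag{11}$$
Note that $\hat1(-\lambda)\ne0$.

The observable sequence $b_n-b_{n-1}=\langle1,C_n1\rangle$ now separates the three classes.

- Under (T4) it eventually satisfies a linear recurrence with constant coefficients.
- Under (T3) it decays faster than any exponential and is not eventually zero, so it satisfies no such recurrence.
- Under (T2) its exponential rate of decay is $\lambda$. By (10) and (11) with $f=0$, it satisfies no such recurrence.

Hence $\tau$ and $\tilde\tau$ satisfy the same condition, with the same $\lambda$ in the case (T2).

Suppose that this condition is (T2). For $(f,\tilde f)\in\mathcal G$, the left side of (11) is the same in both models, by (7). Taking $f=\tilde f=0$ and $p(\zeta)=(\zeta-e^\lambda)^m$, we see that $|L^{(m)}(n)|\asymp|\tilde L^{(m)}(n)|$ for every $m$.

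For general $(f,\tilde f)\in\mathcal G$ and $p$, (10) then shows that $\hat f-p(e^{-s})\hat1$ and $\hat{\tilde f}-p(e^{-s})\hat1$ vanish to the same order at $-\lambda$. The map $s\mapsto e^{-s}$ is locally invertible, so a suitable $p$ makes this order arbitrarily large. Therefore $f=\tilde f$.

Finally, (10) and (11) with $p=0$ show that no nonzero $f$ is orthogonal to all the $C_n1$. The functions $U_0C_n1$ thus span a dense subspace of $L^2$. So the closed space $\mathcal G$ is the whole diagonal, and Lemma 2 applies.

#### 5.3.2. A realization on the zeros of Φ

Assume (T3) or (T4). Then $\Phi$ extends to a meromorphic function of finite order on $\mathbb C$ with finitely many poles. Under (T3) it is entire. By the Riemann–Lebesgue lemma, $\Phi(s)\to1/\mu$ as $|s|\to\infty$ in any half-plane $\operatorname{Re}s\ge-A$. Each such half-plane therefore contains finitely many zeros. The only zero with $\operatorname{Re}s\ge0$ is $s=0$, and $\Phi'(0)=1$.

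Hadamard's factorization theorem has the following consequence.

> **(H)** A meromorphic function of finite order with finitely many zeros and poles, which has a finite nonzero limit at infinity in a right half-plane, is rational.

Under (T3) or (T4), $\tau$ is not an exponential polynomial on all of $(0,\infty)$, so $\Phi$ is not rational. Hence it has infinitely many zeros.

Sampling merges zeros that differ by a multiple of $2\pi i$, and we must allow for this. For $\zeta\neq0$, let $\mathcal Z_\zeta$ be the finite set of zeros $s$ with $e^{-s}=\zeta$. Put
$$V_\zeta=\operatorname{span}\{x^me^{sx}:\ s\in\mathcal Z_\zeta,\ 0\le m<\text{multiplicity of }s\},\qquad V=\bigoplus_\zeta V_\zeta .$$
The sum is algebraic, and $V_1$ consists of the constants.

Elements of $V$ are functions on $\mathbb R$, restricted to $(0,1)$ when used in $L^2$. The derivative $\partial$ and the shift $S=e^\partial$, given by $Sv(x)=v(x+1)$, preserve each $V_\zeta$.

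Define an operator from $L^2$ onto $V_\zeta$ by
$$Z_\zeta h(x)=\sum_{s\in\mathcal Z_\zeta}\operatorname*{Res}_{z=s}\frac{e^{zx}\hat h(z)}{\Phi(z)}.$$
It is onto because finitely many derivatives of $\hat h$, at finitely many points, can be prescribed freely. Since $\langle f,e_z\rangle=e^z\hat f(z)$,
$$\langle f,\partial^mZ_\zeta h\rangle=\sum_{s\in\mathcal Z_\zeta}\operatorname*{Res}_{z=s}\frac{z^me^z\hat f(z)\hat h(z)}{\Phi(z)}, \tag{12}$$
which is symmetric in $f$ and $h$. It follows that
$$(Z_\zeta f\mid w)=\langle f,w\rangle,\qquad w\in V_\zeta, \tag{13}$$
defines a nondegenerate symmetric bilinear form on $V_\zeta$, for which $\partial$ and $S$ are symmetric. We extend it to $V$ by making distinct $V_\zeta$ orthogonal. At a simple zero $s$ one has $(e_s\mid e_s)=e^s\Phi'(s)$. In particular $(1\mid1)=1$.

**Lemma 3.** *The numbers (5) remain equal in the two models when any of the factors $U_{l_i}$ are replaced by operators $S^mZ_\zeta$, with $m\in\mathbb Z$ and $\zeta\ne0$.*

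*Proof.* By (2) and Laplace inversion,
$$\langle f,U_lh\rangle=\frac1{2\pi i}\int_{\operatorname{Re}z=1}\frac{e^{z(l+1)}\hat f(z)\hat h(z)}{\Phi(z)}\,dz .$$
The product $\hat f\hat h$ is integrable on vertical lines and tends to zero at infinity in vertical strips. Moving the contour to a line $\operatorname{Re}z=-A$ free of zeros gives
$$\langle f,U_lh\rangle=\sum_{|\zeta|<e^A}\langle f,S^lZ_\zeta h\rangle+O(e^{-Al}),\qquad l\to\infty .$$
Each term of this finite sum is $\zeta^{-l}$ times a polynomial in $l$. Such an expansion is unique, so the sequence on the left determines each term for all $l\in\mathbb Z$. Apply this to one factor at a time. ∎

Fix an index set $I$, equal to $\{0,1,2,\dots\}$ under (T3) and to $\{0\}$ under (T4). A *word vector* is the result of applying to $1$ finitely many operators $S^mZ_\zeta C_k$ with $k\in I$. Let $W\subset V$ be the span of the word vectors, and let $W^\perp$ be its orthogonal for $(\cdot\mid\cdot)$.

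Both $W$ and $W^\perp$ are sums of their intersections with the finite-dimensional spaces $V_\zeta$, and both are invariant under $S^{\pm1}$. Thus $(W^\perp)^\perp=W$, and $W=V$ if and only if $W^\perp=0$. By (13),
$$\langle v,C_kw\rangle=0\qquad\text{for }v\in W^\perp,\ w\in W,\ k\in I. \tag{14}$$

**Lemma 4.** *If $W=V$ and $\tilde W=\tilde V$, there is a bijective linear isometry $g:V\to\tilde V$ such that $g1=1$, $gV_\zeta=\tilde V_\zeta$, $gS=Sg$ and, for $k\in I$,*
$$gZ_\zeta C_k=\tilde Z_\zeta\tilde C_kg,\qquad\langle gv,\tilde C_kgw\rangle=\langle v,C_kw\rangle .$$

*Proof.* Let $v=S^mZ_\zeta C_kv_0$ and $w\in V_\zeta$ be word vectors. Then $(v\mid w)=\langle C_kv_0,S^mw\rangle$, which is one of the numbers in Lemma 3. So corresponding word vectors have the same Gram matrix in the two models.

Both forms are nondegenerate and the word vectors span. Sending each word vector to its counterpart therefore defines a linear bijection, which has the stated properties. ∎

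When $g$ exists, put $Q=g^{-1}\partial g$. This operator is symmetric, preserves each $V_\zeta$, and satisfies $Q1=0$ and $e^Q=S=e^\partial$. It remains to show that these two logarithms of $S$ coincide.

**Lemma 5.** *Suppose that $\Phi$ has a nonreal zero and that $Q=\kappa\partial$ for some $\kappa\in\mathbb C$. Then $\kappa=1$, and $r=\Phi/\tilde\Phi$ is rational, with $r(0)=1$ and $r(\infty)=\tilde\mu/\mu$.*

*Proof.* Let $s$ be a nonreal zero. Then $\operatorname{Re}s<0$, and $\bar s$ is also a zero. From $e^Q=e^\partial$, both $(\kappa-1)s$ and $(\kappa-1)\bar s$ lie in $2\pi i\mathbb Z$. Their sum shows that $\kappa-1$ is purely imaginary, and their difference shows that it is real. So $\kappa=1$.

The operators $\partial$ on $V$ and on $\tilde V$ are now similar. Hence $\Phi$ and $\tilde\Phi$ have the same zeros with the same multiplicities, and (H) applies to their ratio. ∎

#### 5.3.3. The case (T3)

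Let $\rho$ be an exponential polynomial with $\rho(0)=0$, and put $\ell_n(\rho)=\mu^{-1}\int_0^\infty\tau(n+x)\rho(x)\,dx$. If $\rho(x)\sim\gamma x^m$ at $0$ with $\gamma\ne0$, then
$$\ell_n(\rho)/\ell_n(x^m)\to\ga\!mma\qquad(n\to\infty). \tag{15}$$

To see this, integrate by parts to get $\ell_n(\rho)=\mu^{-1}\int_0^\infty\bar F(n+x)\rho'(x)\,dx$. For some $c$ we have $\rho'(x)/(mx^{m-1})=\gamma+O(xe^{cx})$. For large $n$, the function $\bar F(n+x)e^{n^\varepsilon x}$ is nonincreasing. The probability density proportional to $x^{m-1}\bar F(n+x)$ is therefore stochastically smaller than the gamma density with shape $m$ and rate $n^\varepsilon$. The mean of $xe^{cx}$ under it tends to zero, which proves (15).

In particular, *if $\ell_n(\rho)=0$ for all $n$, then $\rho=0$.*

For $v\in V$, write $\check v(x)=v(-x)$ for $x\ge0$. Splitting a double integral into unit squares gives
$$H_n(v,w):=\ell_n(\check v*\check w)=-\sum_{i,j\ge1}\langle S^{-i}v,\,C_{n+i+j-1}S^{-j}w\rangle. \tag{16}$$
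The series converges absolutely by (T3).

If $v\in W^\perp$, then (14) and (16) give $H_n(v,1)=0$ for all $n$. Hence $\check v*1=0$, and $v=0$. The same holds for $\tilde\tau$, so Lemma 4 applies.

By (16), $\tilde H_n(gv,gw)=H_n(v,w)$. By (15), $H_n(v,1)/H_n(1,1)\to v(0)$. Therefore $(gv)(0)=v(0)$.

Let $r_v$ be the Laplace transform of $\check v$. It is a rational function that vanishes at infinity, and
$$r_{w-w(0)}(z)=-r_{\partial w}(z)/z. \tag{17}$$
Hence $\tilde H_n\big(\partial gv,\;gw-(gw)(0)\big)$ is symmetric in $v$ and $w$. This quantity equals $H_n(Qv,\,w-w(0))$. Since the symmetry holds for all $n$, (15) and (17) give
$$r_{Qv}\,r_{\partial w}=r_{Qw}\,r_{\partial v}\qquad(v,w\in V).$$
There is thus a single rational function $\theta$ with $r_{Qv}=\theta\,r_{\partial v}$ for every $v$.

Take $v=e_s$, where $s\ne0$ is a zero of $\Phi$. Since $Q$ preserves $V_{e^{-s}}$, the function $s\theta(z)/(z+s)$ vanishes at infinity and has all its poles in $-s+2\pi i\mathbb Z$. The zeros fall into infinitely many classes modulo $2\pi i$. So $\theta$ has no pole and is bounded at infinity, which makes it a constant $\kappa$.

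We have shown that $Q=\kappa\partial$. Every zero other than $0$ is nonreal, because $\hat\tau$ is strictly decreasing on $\mathbb R$. Lemma 5 applies. Here $r$ has neither zeros nor poles, so $\Phi=\tilde\Phi$ and $\tau=\tilde\tau$.

#### 5.3.4. The case (T4)

**Step 1: remote zeros.** Let $\gamma\ne0$ be the mass of the atom in (T4). Integrating by parts $\beta$ times gives
$$\hat\tau(s)=p(1/s)+s^{-\beta}e^{-Ms}\big(\gamma+\epsilon(s)\big),$$
where $p$ is a polynomial without constant term.

The function $\epsilon$ is the sum of a rational function vanishing at infinity and the integral of $e^{s(M-x)}$ against a finite measure on $(0,M)$. So $\epsilon$ and $\epsilon'$ tend to zero as $\operatorname{Re}s\to-\infty$, uniformly in $\operatorname{Im}s$.

At a zero of $\Phi$ we have $\hat\tau(s)=1$. Consequently, uniformly over $s\in\mathcal Z_\zeta$ as $|\zeta|\to\infty$,
$$|\zeta|\asymp|s|^{\beta/M}=o(|s|),\qquad s^2/|s|^2\to-1,\qquad\Phi'(s)\to M/\mu. \tag{18}$$
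The second relation holds because $\operatorname{Re}s=O(\log|s|)$. In particular, remote zeros are simple and nonreal.

**Step 2: two boundary functionals.** On $V$, define
$$a(v)=v(0),\qquad y(v)=\frac1\mu\Big(v(1)-\int_0^1\tau(x)v(1-x)\,dx\Big).$$
Since $M>1$, we have $y(1)=\bar F(1)/\mu>0$. The identity $v'*w-v*w'=w(0)v-v(0)w$ on $[0,1]$, together with (2), gives
$$\langle\partial v,C_0w\rangle-\langle v,C_0\partial w\rangle=y(v)a(w)-a(v)y(w). \tag{19}$$

As $\tau$ has bounded variation, $y(e_s)=e^s/\mu+O(1/|s|)$ for $\operatorname{Re}s\le0$. For fixed $v$, the numbers $\langle v,C_0e_s\rangle$ are bounded in that half-plane. By (19) with $w=e_s$, they are then $O(1/|s|)$. Using this bound for $\partial v$ in (19), and then (18), we obtain
$$s\,\langle v,C_0e_s\rangle=-y(v)+\frac{a(v)+o(1)}{\mu\zeta},\qquad s\in\mathcal Z_\zeta,\quad|\zeta|\to\infty. \tag{20}$$

Put $B_\zeta(v)=\langle v,C_0Z_\zeta C_01\rangle$. For large $|\zeta|$, (12) reads
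$$B_\zeta(v)=\zeta\sum_{s\in\mathcal Z_\zeta}\frac{s\langle v,C_0e_s\rangle\cdot s\langle1,C_0e_s\rangle}{s^2\,\Phi'(s)} .$$
By (18), the arguments of all the weights $1/(s^2\Phi'(s))$ tend to $\pi$. The modulus of their sum is thus eventually at least half the sum of their moduli, however large the class $\mathcal Z_\zeta$ is. Along nonempty classes, (20) gives $B_\zeta(1)\ne0$ eventually, and
$$\frac{B_\zeta(v)}{B_\zeta(1)}\to\frac{y(v)}{y(1)},\qquad\qquad\zeta\,\frac{B_\zeta(v)}{B_\zeta(1)}\to-\frac{a(v)}{\mu\,y(1)}\quad\text{if }y(v)=0. \tag{21}$$

**Step 3: $W=V$.** Let $v\in W^\perp$. By (14), $B_\zeta(v)=0$ for every $\zeta$. So $y(v)=a(v)=0$ by (21).

For $v\in V_\zeta$ and $w\in V$, the left side of (19) equals $(v\mid[\partial,Z_\zeta C_0]w)$. Hence $[\partial,Z_\zeta C_0]w$ is orthogonal to $W^\perp$, and so belongs to $W$. Since $\partial1=0$ and $\partial$ commutes with $S$, induction on word vectors gives $\partial W\subset W$.

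By symmetry, $\partial W^\perp\subset W^\perp$. If $W^\perp$ were nonzero, it would contain an eigenvector $e_s$. This is impossible because $a(e_s)=1$. The same argument holds for $\tilde\tau$, so Lemma 4 applies.

**Step 4: conclusion.** By Lemma 4, $\tilde B_\zeta(gv)=B_\zeta(v)$. Applying (21) in both models yields constants $\alpha_0,\alpha_1,\alpha_2$ such that
$$\tilde y\circ g=\alpha_0\,y,\qquad\tilde a\circ g=\alpha_1a+\alpha_2y. \tag{22}$$
Write (19) for $\tilde\tau$ at the pair $(gv,gw)$. With $\kappa=\alpha_0\alpha_1$, it becomes
$$\langle Qv,C_0w\rangle-\langle v,C_0Qw\rangle=\kappa\big(y(v)a(w)-a(v)y(w)\big).$$
Subtracting $\kappa$ times (19) shows that $Q-\kappa\partial$ commutes with every $Z_\zeta C_0$. It also commutes with $S$ and annihilates $1$. It therefore vanishes on $W=V$.

By Lemma 5, $g$ commutes with $\partial$, and $r=\Phi/\tilde\Phi$ is rational. At a remote zero, $ge_s$ is a multiple of $e_s$, and (22) gives
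$$ge_s=\big(\alpha_1+\alpha_2y(e_s)\big)e_s .$$
Since $g$ is an isometry,
$$\big(\alpha_1+\alpha_2y(e_s)\big)^2=\frac{\Phi'(s)}{\tilde\Phi'(s)}=r(s)=\frac{\tilde\mu}{\mu}+O(1/|s|).$$

Along the zeros, $y(e_s)\to0$ and $|s\,y(e_s)|\to\infty$, by (18). Hence $\alpha_1\ne0$ and $\alpha_2=0$. The rational function $r$ thus takes the same value at infinitely many points, so $r\equiv r(0)=1$. This gives $\tau=\tilde\tau$ and completes the proof of Theorem 2. ∎

### 5.4. Proof of Theorem 3

The density $\bar F/\mu$ of the first jump depends continuously on $\tau$, from $\|\cdot\|_*$ to $L^1$. The probability that $N$ interarrival times have sum at most $t$ is bounded by $e^t\hat\tau(1)^N$. It follows that the law of $R$ on a bounded interval is continuous in $\tau$ for total variation.

So $\tau\mapsto P_\tau$ is continuous for $d$. By Theorem 2 and compactness, its restriction to $\mathcal K$ has a uniformly continuous inverse.

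Fix a word $w$. Let $\delta_j(\tau)$ be the expected absolute difference between $P_\tau(w)$ and the frequency of $w$ over $j$ consecutive starting positions. This is a continuous function of $\tau$. By stationarity, $\delta_m\le\delta_j+j/m$ for all $m,j\ge1$.

For an absolutely continuous interarrival law with finite mean, the forward recurrence time converges in total variation from any initial delay (Lindvall (1992), Chapter III). The sequence $(X_k)$ is therefore mixing, and $\delta_j(\tau)\to0$ by the ergodic theorem. A finite covering of $\mathcal K$, combined with the preceding inequality, makes this convergence uniform.

Summing over words gives $\sup_{\mathcal K}\mathbb E_\tau d(P_n,P_\tau)\to0$. By construction,
$$d(P_{\tau_T^\star},P_\tau)\le2d(P_n,P_\tau)+1/n .$$
The first claim follows from the uniform continuity of the inverse and the boundedness of $\mathcal K$. The second follows from $\|f\|_2^2\le\|f\|_\infty\|f\|_*$. ∎
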